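\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Short Proofs for Cost Sharing with Release Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the excludable public project model of Guo, Goel, Wang, Yang and Babar, in which a mechanism raises the cost of a project by making some agents wait for it. We give short proofs of all four of their theorems.

We start with their main result, the asymptotic optimality of the {\em single deadline mechanisms} for i.i.d.\ types from a known prior. As the number of agents grows, the expected maximum delay under the best deadline tends to $0$, and the expected total delay under the best deadline has the same limit as the optimum over all strategy-proof, individually rational and budget balanced mechanisms. Our proof rests on one inequality about the prior. It needs no density, and applies to every prior on $[0,1]$ that is not concentrated at $0$.

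We then turn to their prior-free results. No deterministic mechanism that meets the three constraints dominates the {\em optimal deadline mechanism}; for three or more agents, we reach the contradiction at one explicit type profile. The {\em group-based} variant is $4$-competitive in expected maximum delay on profiles with a free rider; we obtain this from the variance of a sum of random signs, with no numerical computation.
\end{abstract}

\section{Introduction}

In a public project problem, a group of agents must settle whether to build something they can all use, and who pays for it. Guo {\em et al.}~\cite{Guo2023} study a version in which access can be postponed. A security report, for instance, may go at once to the firms that paid for it and later to everyone else. The time an agent waits is her {\bf delay}. Some delay is needed to make agents pay, and the designer wants to keep either the largest delay ({\em max-delay}) or the total delay ({\em sum-delay}) small.

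The first setting has i.i.d.\ types from a known prior. Guo {\em et al.}\ show that their {\bf single deadline mechanisms} are asymptotically optimal for both objectives when the prior has a positive Lipschitz density~\cite[Theorems~1 and~2]{Guo2023}. For max-delay, this means that the expected value tends to $0$. We regard this pair of statements as their main theorem. Its sum-delay half takes four propositions. These involve an auxiliary sequential mechanism, an estimate of the probability of not building, an ex ante relaxation of budget balance, a reduction to anonymous mechanisms, Myerson's characterization, and an optimal offer, which needs separate treatment when it is $0$.

We use none of these steps. Let $V$ be a random type, and consider the inequality
\[
(1+ro)\,P(V\ge o)\le 1 .
\]
If it holds at every price $o$, then a telescoping sum shows that each unit of expected payment costs at least $r$ units of expected delay. If it fails at some price, then that price gives a deadline with expected sum-delay at most about $r$ and expected max-delay $O(1/n)$. The two bounds meet at the largest $r$ for which the inequality always holds. The only condition on the prior is $P(V>0)>0$, and the only outside result we use is Hoeffding's inequality.

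The second setting is prior-free. Here Guo {\em et al.}\ prove that the {\bf optimal deadline mechanism} is undominated, by determining the outcome of a hypothetical dominating mechanism at every type profile~\cite[Theorem~3]{Guo2023}. For $n\ge3$, we just show that such a mechanism would lose at $(1,1,0,\ldots,0)$. They also prove that the {\bf group-based optimal deadline mechanism} is $4$-competitive for max-delay on profiles with a free rider~\cite[Theorem~4]{Guo2023}. Their proof estimates a binomial sum for even $k\ge 50$, omits the odd case, and checks $k<50$ numerically. We replace all three parts with one quadratic inequality.

\section{Related Research}

The model and the prior-free theorems first appeared in Guo, Yang and Babar~\cite{Guo2018}. The asymptotic theorems first appeared in Wang and Guo~\cite{Wang2021}; see also~\cite{Wang2022}. The paper~\cite{Guo2023} brings the two parts together, and we know of no proofs outside this line of work. All of the mechanisms are theirs, and all are built on Moulin's serial cost sharing mechanism~\cite{Moulin1994}.

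We keep several of their ideas. These are the constant $r^*$, the use of Hoeffding's inequality with a deadline of order $1/n$, the device of raising types one at a time from an equal-share profile, and the reduction of the competitive ratio to a binomial expectation. Guo, Yang and Babar also put types on a grid, and noted that expected delay is at least the probability of not building, in order to compute lower bounds by linear programming. Our contributions are the direct argument for the lower bound, a choice of deadline that handles both objectives and all priors together, the test profile for undominance, and the quadratic inequality.

The first step of our lower bound is an instance of the optimality of posted prices for a single buyer, due to Myerson~\cite{Myerson1981} and Riley and Zeckhauser~\cite{Riley1983}. The buyer in question has value $1+r^*V$. We prove this step in full, by the standard method of adding adjacent incentive constraints. Schmitz~\cite{Schmitz1997} and Norman~\cite{Norman2004} showed, for other objectives, that fixed fees are asymptotically optimal for excludable public goods. Random partition followed by cost sharing is familiar from digital goods auctions~\cite{Goldberg2006}. The analysis there bounds the expected size of the smaller side from below, whereas delay calls for an upper bound on its expected reciprocal.

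\section{Model Description}

We use the model of~\cite{Guo2023}. The project costs $1$, and agent $i\in\{1,\ldots,n\}$ has a private type $v_i\in[0,1]$. From the reported profile $\vec v$, a mechanism decides whether to build, and gives each agent a delay $t_i\in[0,1]$ and a payment $p_i\ge0$. Her utility is $v_i(1-t_i)-p_i$. We call a mechanism {\bf feasible} if it meets three constraints.

\begin{itemize}
\item Strategy-proofness: whatever the others report, an agent's utility is maximized by reporting her true type.
\item Individual rationality: a truthful agent has nonnegative utility.
\item Ex post budget balance: either the project is built and $\sum_i p_i=1$, or it is not built and every agent has $t_i=1$ and $p_i=0$.
\end{itemize}

The max-delay is $\max_i t_i$ and the sum-delay is $\sum_i t_i$. For a randomized mechanism, the first two constraints refer to expectations over its coin flips, and the third must hold for every realization.

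\section{Expected Max-Delay and Sum-Delay}

Throughout this section, the types are independent copies of a random variable $V\in[0,1]$ with $P(V>0)>0$. Mechanisms may be randomized.

\subsection{Single Deadline Mechanisms}

Let $d\in[0,1]$. We say that a nonempty set $S$ of agents {\bf funds} $d$ if $dv_i\ge 1/|S|$ for all $i\in S$. A union of sets that fund $d$ also funds $d$. Let $W(d)$ be the largest such set, or the empty set if there is none. Its members are the agents served by serial cost sharing at the profile $d\vec v$.

\begin{definition}[Single deadline mechanism~\cite{Wang2021,Guo2023}]
The mechanism $M(d)$ builds if and only if $W(d)\ne\emptyset$. Each member of $W(d)$ pays $1/|W(d)|$ and receives the {\em non-free part}, of length $d$. Agent $i$ receives the {\em free part}, of length $1-d$, if and only if some set not containing $i$ funds $d$. An agent's delay is $1$ minus the total length she receives.
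\end{definition}

\begin{proposition}\label{prop:feasible}
$M(d)$ is feasible.
\end{proposition}

\begin{proof}
Budget balance holds by construction. Let $k_i$ be the largest size of a set $S\ni i$ whose other members all satisfy $dv_j\ge1/|S|$. Then $i\in W(d)$ if and only if $dv_i\ge1/k_i$, and in that case $|W(d)|=k_i$. So agent $i$ buys the non-free part at price $1/k_i$ exactly when her report says it is worth that much. Her report affects neither this price nor her free part. This gives the other two constraints.
\end{proof}

\subsection{Max-Delay and Sum-Delay: Asymptotic Optimality}

Write $q(o)=P(V\ge o)$. As in~\cite{Guo2023}, the relevant constant is the best ratio of delay to payment that a posted price can achieve:
\[
r^*=\inf\left\{\frac{1-q(o)}{o\,q(o)}\ :\ 0<o\le1,\ q(o)>0\right\}.
\]
It is finite because $P(V>0)>0$. Equivalently, $r^*$ is the largest $r$ for which
\begin{equation}\label{eq:key}
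(1+ro)\,q(o)\le1\qquad\text{for all }o\in[0,1].
\end{equation}

\begin{theorem}\label{thm:main}
Fix a prior on $[0,1]$ with $P(V>0)>0$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] The infimum over $d$ of the expected max-delay of $M(d)$ is $O(1/n)$.
\item[(b)] The infimum of the expected sum-delay over the single deadline mechanisms tends to $r^*$, and so does the infimum over all feasible mechanisms.
\end{enumerate}
\end{theorem}

If the prior has a positive continuous density $f$ on $[0,1]$, as it does in~\cite{Guo2023}, then $1-q(o)\ge o\min f$. Hence $r^*\ge\min f>0$, and the ratio of the two infima in~(b) tends to $1$.

We prove the theorem through a lower bound and an upper bound.

\begin{proposition}\label{prop:lower}
Every feasible mechanism has expected sum-delay at least $r^*n/(n+r^*)$.
\end{proposition}

\begin{proof}
We first show that $E(t_i)\ge r^*E(p_i)$. Fix the types of the agents other than $i$. Let $1-x(v)$ and $p(v)$ be her delay and payment when she reports $v$, averaged over any coin flips. For $v<w$, strategy-proofness says
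\[
v\,(x(w)-x(v))\ \le\ p(w)-p(v)\ \le\ w\,(x(w)-x(v)).
\]
Thus $x$ and $p$ are nondecreasing. So is $g=x+r^*p$, and $g(w)-g(v)\le(1+r^*w)(x(w)-x(v))$. Individual rationality gives $p(0)=0$, so $g(0)=x(0)$. Rounding $V$ up to the grid $z_j=j/N$, we get
\begin{align*}
E(g(V))&\le g(0)+\sum_{j=1}^N q(z_{j-1})\,\bigl(g(z_j)-g(z_{j-1})\bigr)\\
&\le x(0)+\sum_{j=1}^N q(z_{j-1})(1+r^*z_j)\,\bigl(x(z_j)-x(z_{j-1})\bigr)\ \le\ 1+\frac{r^*}{N}.
\end{align*}
In the last step, $q(z_{j-1})(1+r^*z_j)\le1+r^*/N$ by~\eqref{eq:key}, and the sum then telescopes. Letting $N\to\infty$ gives $E(1-x(V))\ge r^*E(p(V))$. Averaging over the other types proves the claim.

Next, every outcome satisfies $\sum_ip_i+\frac1n\sum_it_i\ge1$, since the first term is $1$ if the project is built and the second is $1$ if it is not. Multiply by $r^*$ and take expectations. With $T=E(\sum_it_i)$, the claim gives $T+r^*T/n\ge r^*$.
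\end{proof}

\begin{proposition}\label{prop:upper}
For every $r>r^*$ there are deadlines $d_n$ and a constant $c>0$ such that, for all large $n$, the mechanism $M(d_n)$ has expected max-delay $O(1/n)$ and expected sum-delay at most $r+ne^{-cn}$.
\end{proposition}

\begin{proof}
Since~\eqref{eq:key} fails for $r$, there is a price $o>0$ with $q(o)>a$, where $a=1/(1+ro)$. Set $d_n=1/(ano)$, which is at most $1$ for large $n$. Let $B$ be the number of agents with $v_i\ge o$. Each of them has $d_nv_i\ge1/(an)$, so any set of at least $an$ of them funds $d_n$.

Suppose that $B\ge an+1$. Then these agents fund $d_n$, and they still do so with any one of them removed. So everyone receives the free part, and these $B$ agents receive both parts. The max-delay is at most $d_n$, and the sum-delay is at most
\[
(n-B)\,d_n\le\frac{1-a}{ao}=r.
\]

The variable $B$ is binomial with parameters $n$ and $q(o)$. Hoeffding's inequality~\cite{Hoeffding1963} states that $P\bigl(B\le(q(o)-s)n\bigr)\le e^{-2s^2n}$ for $s>0$. With $s=(q(o)-a)/2$ and $c=2s^2$, it gives $P(B<an+1)\le e^{-cn}$ once $n\ge1/s$. This event adds at most $e^{-cn}$ to the expected max-delay and at most $ne^{-cn}$ to the expected sum-delay.
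\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(a) is Proposition~\ref{prop:upper} with $r=r^*+1$. By Propositions~\ref{prop:feasible}--\ref{prop:upper}, both infima in~(b) have lower limit at least $r^*$, and upper limit at most $r$ for every $r>r^*$.
\end{proof}

\begin{example}
For $U(0,1)$ we have $r^*=1$, so the expected sum-delay is at least $n/(n+1)$ for every $n$. The Bernoulli$(0.5)$ prior appears in the experiments of~\cite{Guo2023}, but has no density. It also has $r^*=1$. Taking $o=1$ above shows that the deadline $(2+\epsilon)/n$ achieves expected sum-delay at most $1+\epsilon$ in the limit, for any $\epsilon>0$.
\end{example}

\section{Worst-Case Max-Delay and Sum-Delay}

We now drop the prior and compare mechanisms one profile at a time.

\begin{definition}[Dominance~\cite{Guo2018,Guo2023}]
Fix one of the two objectives. A mechanism {\em dominates} another if it is no worse at every profile and better at some profile. For max-delay, not building counts as worse than building, even when both give max-delay $1$.
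\end{definition}

Under either objective, then, a mechanism that does not build is worse than one that builds and gives some agent delay $0$.

\begin{definition}[Fixed and optimal deadline mechanisms~\cite{Guo2018,Guo2023}]
In the {\em fixed deadline mechanism} with deadline $d$, the members of $W(d)$ have delay $0$ and split the cost equally. All other agents have delay $d$ and pay nothing. The {\em optimal deadline} $D$ of a profile is the least $d\in[0,1]$ that some set funds, or $1$ if there is no such $d$. The {\em optimal deadline mechanism} (OD) uses the deadline $D$, and builds if and only if $W(D)\ne\emptyset$. We call the agents outside $W(D)$ {\em free riders}.
\end{definition}

\begin{theorem}\label{thm:undominated}
No deterministic feasible mechanism dominates OD, for max-delay or for sum-delay.\footnote{This is the class treated in~\cite[Theorem~3]{Guo2023}, whose proof works with one outcome per profile and uses the budget balance constraint of the model. Without that constraint, releasing the project to everyone for free would dominate OD.}
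\end{theorem}

The proof uses the following fact about equal shares.

\begin{proposition}\label{prop:equal}
Let $S$ be a set of $k$ agents, and fix the types outside $S$ at $0$. Suppose that a deterministic feasible mechanism builds when all members of $S$ have type $1/k$. If exactly one member $j$ has $v_j<1/k$, then $t_j=1$.
\end{proposition}

\begin{proof}
We claim that if all members have types at least $1/k$, then each has delay $0$ and pays $1/k$. Use induction on the number of types above $1/k$. A member with $v_i>1/k$ has utility at least $v_i-1/k$, because she could report $1/k$. A member with $v_i=1/k$ has the same guarantee by individual rationality. That is,
\[
v_it_i+p_i\le1/k\qquad\text{for all }i\in S.
\]
The project is built, by assumption in the base case and because some utility is positive otherwise. Agents of type $0$ pay nothing, so $\sum_{i\in S}p_i=1$. Adding the $k$ inequalities now forces $t_i=0$ and $p_i=1/k$ for all $i\in S$.

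Now let $j$ be as in the statement. If her type were $1/k$, her utility would be $0$ by the claim. By reporting $v_j$ she would get $(1-t_j)/k-p_j\ge(1/k-v_j)(1-t_j)$. Hence $t_j=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undominated}]
Suppose that $M$ dominates OD. Then $M$ builds wherever OD does, so Proposition~\ref{prop:equal} applies to $M$ with every nonempty $S$.

Let $n\ge3$, and consider the profile $(1,1,0,\ldots,0)$. For each $j\ge3$, the proposition with $S=\{1,2,j\}$ gives $t_j=1$ under $M$. The delays under OD are $(0,0,\frac12,\ldots,\frac12)$. So $M$ is worse at this profile for both objectives, a contradiction.

For $n\le2$ we show that $M$ is nowhere better than OD. Only profiles where $M$ builds matter. If $n=1$, building requires $v_1=1$, and then OD has delay $0$. Let $n=2$ and, by symmetry, $v_1\ge v_2$. If $v_2\ge\frac12$, then $D=1/(2v_2)$ and both delays under OD are $0$. If $v_2<\frac12$, then building requires $v_1>\frac12$, so the proposition gives $t_2=1$. Hence $p_2=0$ and $p_1=v_1=1$. At such a profile OD builds too, with delays $(0,1)$.
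\end{proof}

OD is not strategy-proof in general, because an agent can influence her own deadline. The following variant removes that influence.

\begin{definition}[Group-based optimal deadline mechanism~\cite{Guo2018,Guo2023}]
Independent fair coins split the agents into a left and a right group, with optimal deadlines $D_L$ and $D_R$. The left group runs the fixed deadline mechanism with deadline $D_R$, and the right group runs it with deadline $D_L$. If both groups would cover the cost, the tie goes to the left group.
\end{definition}

All we need about this mechanism is that nobody waits longer than $\max\{D_L,D_R\}$.

\begin{theorem}\label{thm:four}
At every profile, $E(\max\{D_L,D_R\})\le4D$, where the expectation is over the coins. Hence, if OD has at least one free rider, the expected max-delay of the group-based mechanism is at most $4$ times the max-delay of OD.
\end{theorem}

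\begin{proof}
With a free rider, the max-delay of OD is $D$, so it suffices to prove the first statement. If $W(D)$ is empty, then $D=1$ and there is nothing to prove. Otherwise let $k=|W(D)|$. A group that contains $h\ge1$ members of $W(D)$ has optimal deadline at most $kD/h$: either this number exceeds $1$, or those members fund it. Also $kD\ge1$, since types are at most $1$, so every group has optimal deadline at most $kD$.

Suppose that the coins split $W(D)$ into parts of sizes $m$ and $m+y$, where $y\ge0$ and $k=2m+y$. We claim that
\begin{equation}\label{eq:quadratic}
\frac{\max\{D_L,D_R\}}{D}\ \le\ \frac{k}{\max\{1,m\}}\ \le\ \frac52+\frac{3y^2}{2k}.
\end{equation}
The first inequality was just shown. The second is clear for $m=0$, where $y=k$. For $m\ge1$, the difference of its two sides, multiplied by $2km$, is
\[
5km+3my^2-2k^2=2(m^2-1)+3(m-1)y(y-1)+(y-1)(y-2).
\]
Each of the three terms on the right is nonnegative, because $m\ge1$ and $y$ is an integer.

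Finally, $y$ is the absolute value of a sum of $k$ independent random signs, so $E(y^2)=k$. The right side of~\eqref{eq:quadratic} therefore has expectation $\frac52+\frac32=4$.
\end{proof}

\begin{corollary}
If at least half of the agents are free riders under OD, the expected sum-delay of the group-based mechanism is at most $8$ times the sum-delay of OD.
\end{corollary}

\begin{proof}
As in~\cite{Guo2023}, the former is at most $4nD$ and the latter is at least $nD/2$.
\end{proof}

\section{Conclusion and Future Work}

We have reproved the four theorems of Guo {\em et al.}\ by short elementary arguments. The asymptotic result comes down to whether inequality~\eqref{eq:key} holds, and this is why it extends to every prior on $[0,1]$ that is not concentrated at $0$. The prior-free results come down to one test profile (for three or more agents) and one variance.

We have not determined how fast the optimal expected sum-delay approaches $r^*$; Proposition~\ref{prop:lower} bounds the gap on one side only. Nor have we tried to improve the constants $4$ and $8$, or to decide whether a randomized mechanism can dominate the optimal deadline mechanism in expectation.

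\end{document}
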